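\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\bcl}{\mathsf{BCL}}
\newcommand{\bias}{\mathsf{Bias}}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\rk}{\mathit{rank}}
\newcommand{\bit}{\{0,1\}}

\begin{document}

\title{Unified Logics for Classifier Explanations and Optimal Proof Systems:\\ An Equivalence under Hardness Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several logical languages have been proposed as unified frameworks for explaining classifiers. We ask whether any efficiently evaluable language can express every efficiently decidable question about the function computed by a classifier, when classifiers are given as circuits or neural networks. We assume exponential circuit lower bounds for $\mathrm{E}$, a non-uniform nondeterministic exponential time hypothesis, and quasi-polynomially secure cryptography, including non-interactive witness-indistinguishable proofs. Under these assumptions, such a language exists if and only if propositional logic has a p-optimal proof system, which is conjectured to be false. The obstruction applies even if each sentence may be evaluated with a bounded number of calls to a SAT solver, and even if the language only has to express black-box bias audits. It rests on a construction that turns any such language into a propositional proof system. In contrast, when polynomially many SAT calls are allowed, a language capturing all the corresponding queries exists under a derandomization hypothesis.
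\end{abstract}

\section{Introduction}

Logic-based explainable AI studies a growing list of questions about a classifier: which features suffice for a decision, which changes would reverse it, whether a protected feature matters. It is natural to look for one language in which all of them can be posed. Liu and Lorini \cite{LL} propose the \emph{ceteris paribus} modal logic $\bcl$ as such a unified framework, and suggest automating it with SAT solvers. Arenas et al.\ \cite{FOIL,ExplAIner} develop first-order query languages with the same purpose. In \cite{ExplAIner} they adopt evaluation in the Boolean hierarchy, that is, with a bounded number of SAT calls per sentence, as a criterion of tractability.

When could such a programme be considered finished? Three requirements suggest themselves. The language should be \emph{extensional}: a sentence speaks about the classification function, so two implementations of that function satisfy the same sentences. It should be \emph{efficient}: every sentence can be compiled into a fast evaluation procedure. And it should be \emph{complete}: every extensional question that has a fast procedure can be expressed. Without the last requirement, the next tractable notion of explanation may call for yet another language.

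\begin{example}[A sequential audit, informal]\label{ex:audit}
A regulator examines a lender's classifier in rounds. In each round the classifier must first pass a test, and the examination ends as soon as it fails one. If it passes, the regulator submits two applications that differ only in gender, and reports a bias if they are decided differently. There are exponentially many rounds. However, the tests are designed so that only large models can pass many of them, and so the examination ends in time polynomial in the size of the model.
\end{example}

Such an audit is extensional and efficient, and it never opens the model. We show that expressing all audits of this kind is as hard as finding a best proof system for propositional logic. Precisely, under three hardness assumptions stated in Section~\ref{sec:hyp}, the following are equivalent for classifiers given as circuits:
\begin{enumerate}[a)]
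\item some extensional language, evaluated with a bounded number of SAT calls per sentence, expresses every efficient black-box bias audit;
\item there is a p-optimal propositional proof system.
\end{enumerate}
The second statement was introduced by Kraj\'\i\v{c}ek and Pudl\'ak \cite{KP} and is conjectured to be false \cite{Pudlak}. If the assumptions and this conjecture hold, the three requirements are incompatible. No restriction is placed on the syntax of the language or on how its evaluator uses the implementation.

Our question is the counterpart for classifiers of the question of Chandra and Harel \cite{CH} and Gurevich \cite{Gurevich} whether some logic captures polynomial time on finite structures. Functional equivalence takes the place of isomorphism. Sadowski \cite{Sadowski} relates p-optimal proof systems to effective enumerations of easy sets of tautologies, and Chen and Flum \cite{CF} relate them to the efficiency of one particular order-invariant logic. The implication from b) to a) adapts their method. Our main contribution is the converse, which concerns \emph{all} logics. We know of no corresponding result for polynomial time on finite structures. The two settings also differ at the level of $\mathrm{NP}$: Fagin's theorem \cite{Fagin} gives a logic for $\mathrm{NP}$ on finite structures, whereas our conditional impossibility covers $\mathrm{NP}$ on classifiers. A result of similar spirit, for feasible type-2 functionals on infinite inputs, is due to Seth \cite{Seth}.

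The idea of the converse is as follows. To a formula $\psi$ we attach a large random lookup table. If $\psi$ is satisfiable, the table is computationally indistinguishable from one with a very small circuit. An efficient extensional evaluator cannot react to too many small edits of a function that has a small circuit. So a sentence that does react to the edits of our table \emph{proves} that $\psi$ is unsatisfiable. Finally, for every proof system there is an audit that reacts in this way whenever that system refutes $\psi$.

Several ingredients have precedents. Impagliazzo et al.\ \cite{IKKMR}, studying the Black-Box Hypothesis of Barak et al.\ \cite{BGI}, showed that high sensitivity of an extensional property at an easy function yields a satisfiability algorithm. We extend their argument to evaluators with SAT calls, in the spirit of Kadin's theorem \cite{Kadin}. We do not assume that hypothesis or its negation. Proving a disjunction with a dummy statement is the technique of Feige, Lapidot and Shamir \cite{FLS}. Ilango \cite{Ilango} combined witness indistinguishability with the absence of optimal proof systems to obtain a form of zero knowledge, and Hirahara and Ilango \cite{HI} used it to prove conditional hardness of circuit minimization.

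\paragraph{Outline}
Section~\ref{sec:lang} defines queries and logics and states the assumptions. Section~\ref{sec:main} presents the equivalence. Section~\ref{sec:audit} constructs the audits and extracts a proof system from a logic. Section~\ref{sec:ext} treats other representations, languages with no order on the features, and unboundedly many SAT calls. Proofs are collected in the appendix.

\section{Languages for Binary Classifiers}\label{sec:lang}

\subsection{Classifiers, Queries and Logics}

A \emph{classifier} is a function $f:\bit^n\to\bit$ with $n\geq2$. In the terminology of \cite{LL}, it is a classifier model with features $p_1,\dots,p_n$, complete domain and two output values. An \emph{implementation} of $f$ is a Boolean circuit $A$ computing it, and we then write $f=f_A$. The size $|A|$ counts gates and inputs, so $|A|\geq n$.

We recall some notation from \cite{LL}. The atom $\mathsf t(c)$ holds at an instance $x$ if $f(x)=c$. The formula $[X]\varphi$ holds at $x$ if $\varphi$ holds at all instances that agree with $x$ on the features in $X$, and $\langle X\rangle$ is the dual modality. We take $p_n$ to be the only protected feature, so a biased rejection is expressed by
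\[
\bias(0)=\mathsf t(0)\wedge\langle\{p_1,\dots,p_{n-1}\}\rangle\neg\mathsf t(0).
\]

\begin{definition}[Queries]
A \emph{query} is a set $Q$ of classifiers. We write $Q(f)=1$ if $f\in Q$, and $Q(f)=0$ otherwise. The query is
\begin{itemize}
\item \emph{tractable} if $Q(f_A)$ is computable from $A$ in polynomial time;
\item \emph{model-agnostic} if there is a deterministic polynomial-time oracle machine $S$ such that $S^f(1^n,1^s)=Q(f)$ whenever $f$ has $n$ features and an implementation of size at most $s$;
\item a \emph{bias audit} if it is model-agnostic and every $f\in Q$ satisfies $\langle\emptyset\rangle\bias(0)$.
\end{itemize}
\end{definition}

Model-agnostic queries are tractable. A bias audit may overlook a bias, but never reports one that does not exist. Questions about a classifier at an instance give queries in our sense by fixing the instance, so our negative results apply to languages for local explanation as well.

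\begin{definition}[Logics]\label{def:logic}
A \emph{logic} $L$ is a decidable set of sentences, each sentence $\varphi$ \emph{defining} a query $Q_\varphi$. It is \emph{SAT-bounded} if an algorithm maps every sentence $\varphi$ to a triple $(M,c,q)$, with $c\geq1$, such that the machine $M$ computes $Q_\varphi(f_A)$ from $A$ in at most $|A|^c$ steps with at most $q$ calls to a SAT oracle. It is a \emph{polynomial-time logic} if $q$ is always $0$.
\end{definition}

As is usual in descriptive complexity, the compiler supplies the resource bounds. They may grow arbitrarily with the sentence, and compilation may take arbitrarily long.

\begin{proposition}\label{prop:bcl}
Let each formula of $\bcl$ define the set of classifiers in which it is valid, features beyond $p_n$ being false. The resulting logic is SAT-bounded.
\end{proposition}

\subsection{Discussion of the Assumptions}\label{sec:hyp}

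We use the following hypotheses, where $\gamma>0$ is some constant.
\begin{description}
\item[(H1)] Some language in $\mathrm E=\mathrm{DTIME}(2^{O(\ell)})$ requires circuits of size $2^{\gamma\ell}$ at all sufficiently large input lengths $\ell$.
\item[(H2)] For all sufficiently large $\ell$, a nondeterministic circuit recognizing the unsatisfiable 3-CNFs in $\ell$ variables has size at least $2^{\gamma\ell}$.
\item[(H3)] There are quasi-polynomially secure pseudorandom functions, perfectly binding non-interactive commitments, and non-interactive witness-indistinguishable proofs (NIWIs) for $\mathrm{NP}$.
\end{description}
H1 is the usual derandomization hypothesis. H2 is a non-uniform, almost-everywhere form of the nondeterministic exponential time hypothesis; see \cite{CGIMPS}. Some assumption is unavoidable, since a complete language exists if $\mathrm P=\mathrm{NP}$ (Section~\ref{sec:unbounded}).

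Let us spell out H3. All algorithms run in time polynomial in a security parameter $\kappa$ and their input length. Two distributions are \emph{indistinguishable} if, for all $\kappa$ above a fixed threshold, no circuit of size $\kappa^{\log\kappa}$ tells them apart with advantage greater than $\kappa^{-\log\kappa}$.
\begin{itemize}
\item A pseudorandom function $F_k$ has $\kappa$-bit keys and inputs, and a polynomial output length of our choice. For a random key it is indistinguishable, as an oracle, from a random function.
\item A commitment $\Com(k;\omega)$ to $k\in\bit^\kappa$ with coins $\omega$ determines $k$ uniquely. Commitments to any two strings are indistinguishable.
\item A NIWI has a randomized prover, who is given a witness, and a deterministic verifier. Every proof produced from a valid witness is accepted, and no string is accepted as a proof of a false statement. For statements of a fixed polynomial length, proofs produced from any two witnesses of the same statement are indistinguishable.
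\end{itemize}
These primitives follow, for example, from subexponential hardness of the decisional linear problem in verifiable bilinear groups \cite{GOS,HILL,GGM}.

We need two standard facts.

\begin{fact}[\cite{IW}]\label{fact:iw}
Under H1, a polynomial-time algorithm maps $1^K$ to a set $Z_K\subseteq\bit^K$ such that every circuit of size at most $K$ accepting at least half of its inputs accepts a prefix of some member of $Z_K$.
\end{fact}

\begin{fact}[\cite{VV}]\label{fact:vv}
There is a distribution on systems of at most $\ell+1$ affine equations modulo $2$ in $\ell$ variables such that, for every nonempty $Y\subseteq\bit^\ell$, with probability at least $1/(8\ell)$ exactly one member of $Y$ satisfies the system.
\end{fact}

\section{Expressiveness and Proof Complexity}\label{sec:main}

It is convenient to treat proofs as refutations.

\begin{definition}[Proof systems]
A \emph{proof system} is a polynomial-time function $R$ whose range is the set of unsatisfiable CNFs. If $R(\pi)=\psi$, then $\pi$ is an $R$-proof of $\psi$. A system $R^*$ \emph{p-simulates} $R$ if there is a polynomial-time function $\tau$ with $R^*(\tau(\pi))=R(\pi)$ for all $\pi$. It is \emph{p-optimal} if it p-simulates every proof system.
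\end{definition}

The following is our main result.

\begin{theorem}\label{thm:main}
Assume H1--H3. Then the following are equivalent.
\begin{enumerate}[(i)]
\item There is a p-optimal proof system.
\item Some polynomial-time logic defines exactly the model-agnostic queries.
\item Some SAT-bounded logic defines every bias audit.
\end{enumerate}
If ``SAT-bounded'' is replaced by ``polynomial-time'' in (iii), then H2 is needed only for deterministic circuits.
\end{theorem}

The logic in (iii) may define many other queries as well. Since a clocked $\mathrm{NP}$ or $\mathrm{coNP}$ machine can be compiled into a machine making one SAT call, we obtain the following.

\begin{corollary}\label{cor:no}
Assume H1--H3 and that no p-optimal proof system exists. Then every SAT-bounded logic, and in particular every SAT-bounded extension of $\bcl$, fails to define some bias audit. Moreover, for each of the classes $\mathrm P$, $\mathrm{NP}$ and $\mathrm{coNP}$, no computable list of clocked machines of that type decides exactly the sets of circuits that lie in the class and are closed under functional equivalence.
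\end{corollary}

The implication from (ii) to (iii) is immediate. The implication from (i) to (ii) needs no hardness assumption.

\begin{theorem}\label{thm:positive}
If there is a p-optimal proof system, then some polynomial-time logic defines exactly the model-agnostic queries.
\end{theorem}

The remaining implication is the subject of the next section.

\section{Audits and Biases}\label{sec:audit}

Throughout this section we assume H1--H3. Constants may depend on the objects supplied by these hypotheses. Unless we say so, they do not depend on a logic, a sentence or a proof system.

\subsection{The Audit Associated with a Proof System}

We first write out the computation of a hard language. Let $h$ be the language in H1. Fix a one-tape machine that decides $h$ in fewer than $2^{a\ell}$ steps on inputs of length $\ell\geq1$, leaves its answer in the first tape square, and then stays idle. Encode the entries of its computation tableaux by strings of a fixed length $b$.

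For $y\in\bit^\ell$ and $i,j\in\bit^{a\ell}$, let $u$ be the integer with binary expansion $1yij$. Let $\sigma_u\in\bit^b$ be the entry at time $i$ and position $j$ of the tableau on input $y$. For all other positive integers $u$ put $\sigma_u=0^b$. Each $u$ has at most three \emph{predecessors}, all smaller than $u$, and a \emph{rule} giving $\sigma_u$ as a function of their symbols. Predecessors and rules are computable in time polynomial in the length of $u$.

Now let $f$ have $2\kappa+1$ features. Write its instances as $(u,j,p)$, where $0\leq u,j<2^\kappa$ and $p$ is the protected bit. \emph{Row $u$} of $f$ is the string
\[
f(u,0,0)\,f(u,1,0)\cdots f(u,w(\kappa)-1,0).
\]
Here $w$ is a fixed polynomial, large enough for rows to hold the following data.
\begin{itemize}
\item Row $0$ holds a CNF $\psi$ and a string $\pi$, each of length at most $\kappa$, and a commitment $z$.
\item Row $u\geq1$ holds a \emph{marker} bit $f(u,0,0)$, a string $m_u\in\bit^b$ and a NIWI $\rho_u$.
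\end{itemize}
Let $F'_k(u)$ be the first $b$ bits of $F_k(u)$. We associate with row $u\geq1$ the following $\mathrm{NP}$ statement $X_u$, of length polynomial in $\kappa$:
\begin{quote}
Either $\psi$ is satisfiable, or there are $k,\omega$ with $z=\Com(k;\omega)$ such that the symbols $m_v\oplus F'_k(v)$, for $v$ ranging over $u$ and its predecessors, obey the rule of $u$.
\end{quote}
Row $u$ is \emph{valid} if its marker is $1$ and $\rho_u$ is accepted as a proof of $X_u$. Fix $\kappa_0\geq2$ such that, for all $\kappa\geq\kappa_0$, the security bounds of H3 hold, $w(\kappa)\leq2^\kappa$, and $\kappa^{\log\kappa}<2^\kappa$.

We can now make Example~\ref{ex:audit} formal.

\begin{definition}[The audit $Q_R$]\label{def:audit}
Let $R$ be a proof system. The value $Q_R(f)$ is given by the following procedure.
\begin{enumerate}
\item Return $0$ unless $f$ has $2\kappa+1$ features with $\kappa\geq\kappa_0$, and row $0$ is well formed and satisfies $R(\pi)=\psi$.
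\item For $u=1,\dots,2^\kappa-1$ in turn: if row $u$ is not valid, return $0$; otherwise, if $f(u,0,1)=0$, return $1$.
\item Return $0$.
\end{enumerate}
\end{definition}

Since $\psi$ is unsatisfiable when step 2 is reached, a long sequence of valid rows contains a masked truth table of $h$. Only a large circuit can produce one. This gives the next proposition.

\begin{proposition}\label{prop:audit}
For every proof system $R$, the query $Q_R$ is a bias audit.
\end{proposition}

Valid rows can be generated without knowing whether $\psi$ is satisfiable.

\begin{definition}[Honest tables]
Let $\kappa\geq\max(\kappa_0,|\psi|,|\pi|)$ and $t<2^\kappa$. An \emph{honest table} $T$ for $(\kappa,\psi,\pi,t)$ is sampled as follows. Choose $k,\omega$ at random, and put $\psi,\pi$ and $z=\Com(k;\omega)$ in row $0$. For $1\leq u\leq t$, set the marker to $1$, let $m_u=\sigma_u\oplus F'_k(u)$, and produce $\rho_u$ from the witness $(k,\omega)$ with fresh coins.
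\end{definition}

For any table $T$, let $f_T(u,j,p)$ be bit $j$ of its row $u$, and $0$ outside the table. This classifier ignores the protected feature. It has a lookup implementation that can be built in time polynomial in $t$ and $\kappa$.

\subsection{Alternation under Edits}

We examine how a query responds when single decisions of a classifier are changed. Let $r,\ell\geq1$ with $r2^\ell<2^\kappa$. For $1\leq i\leq r$ and $v\in\bit^\ell$, read as an integer, put
\[
x(i,v)=\big((r-i)2^\ell+v+1,\ 0,\ i\bmod 2\big).
\]
Let $f[v_1,\dots,v_i]$ result from $f$ by reversing the decisions at $x(1,v_1),\dots,x(i,v_i)$. For $i=0$ this is $f$ itself. Each edit lies in an earlier row than the preceding one.

\begin{definition}[Alternation]
A classifier $f$ with $2\kappa+1$ features is \emph{$(r,\ell)$-alternating} for $Q$ if
\[
Q(f[v_1,\dots,v_i])=i\bmod 2
\]
for all $0\leq i\leq r$ and all $v_1,\dots,v_i\in\bit^\ell$.
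\end{definition}

In an honest table, an odd edit creates a bias and an even edit ends the audit before that bias is reached.

\begin{proposition}\label{prop:honest}
If $R(\pi)=\psi$ and $T$ is an honest table for $(\kappa,\psi,\pi,r2^\ell)$, then $f_T$ is $(r,\ell)$-alternating for $Q_R$.
\end{proposition}

A classifier with a small implementation cannot behave in this way, even for an evaluator that consults a SAT solver.

\begin{proposition}\label{prop:alt}
There is an integer constant $d\geq1$ with the following property. Suppose that $M$ computes $Q(f_A)$ from every circuit $A$ in time $|A|^c$ with at most $q$ SAT calls, and put $r=2^{q+2}$. If $f$ is $(r,\ell)$-alternating for $Q$ and has an implementation of size at most $s$, where $s\geq\max(|M|,r)$, then $2^\ell\leq s^{dc}$. For $q=0$, H2 is needed only for deterministic circuits.
\end{proposition}

\subsection{Sentences as Proofs}

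Alternation can be checked by running an evaluator on lookup implementations. By extensionality and Proposition~\ref{prop:alt}, a successful check certifies that the function has no small implementation at all. The cryptographic ingredients turn this certificate into a refutation of $\psi$.

\begin{theorem}\label{thm:extract}
Assume H1--H3. For every SAT-bounded logic $L$ there is a proof system $R_L$ that p-simulates every proof system $R$ for which $Q_R$ is definable in $L$. If $L$ is a polynomial-time logic, H2 is needed only for deterministic circuits.
\end{theorem}

If $L$ defines every bias audit, then $R_L$ is p-optimal by Proposition~\ref{prop:audit}. This completes the proof of Theorem~\ref{thm:main}.

\section{Extensions}\label{sec:ext}

\subsection{Networks and Unordered Features}

The results are unchanged if circuits are replaced by any representation with polynomial-time, function-preserving translations to and from circuits. One simply composes evaluators with the translations. This covers feedforward threshold and ReLU networks of unrestricted depth, with rational weights, binary inputs and thresholded output.

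Our audits use the order of the features, whereas a query language may have no access to it. This does not provide a way out. Call a query \emph{anonymous} if it is closed under permutations of the features.

\begin{proposition}\label{prop:anon}
Assume H1--H3. If some SAT-bounded logic defines every anonymous model-agnostic query, then there is a p-optimal proof system.
\end{proposition}

\subsection{Unboundedly Many SAT Calls}\label{sec:unbounded}

A complete logic exists whenever a canonical implementation of $f_A$ can be computed from $A$. Its sentences are the clocked machines, and a sentence is evaluated by running it on the canonical implementation. This gives a polynomial-time logic for all tractable queries on ordered binary decision diagrams with a fixed variable order. It does the same for circuits if $\mathrm P=\mathrm{NP}$, since the first equivalent circuit of minimum size can then be found in polynomial time.

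Exact learning provides canonical implementations with an $\mathrm{NP}$ oracle, an idea used by Agrawal and Thierauf \cite{AT}. Combined with known derandomization results, it shows that the bound on SAT calls in Corollary~\ref{cor:no} matters.

\begin{proposition}\label{prop:pnp}
Suppose that H1 holds for circuits with SAT-oracle gates. Then there is a logic whose sentences compile into clocked $\mathrm{P}^{\mathrm{NP}}$ machines and which defines exactly the queries $Q$ with $\{A:f_A\in Q\}\in\mathrm{P}^{\mathrm{NP}}$.
\end{proposition}

\section{Conclusion}

Under H1--H3, an efficient language that expresses all model-agnostic queries exists exactly when a p-optimal proof system does. If no such system exists, every language evaluated with boundedly many SAT calls misses a bias audit that needs neither a solver nor access to the implementation.

The audits that witness this are constructed for the purpose. The result therefore limits the prospects of a completeness theorem for explanation languages, and leaves intact their usefulness for familiar notions. We leave open whether NIWIs can be replaced by one-way functions, and what happens with logarithmically many SAT calls. We also leave open whether a p-optimal proof system yields a logic for all tractable queries, including any that are not model-agnostic.

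\appendix

\section{Technical Annex}

\subsection{Proof of Proposition \ref{prop:bcl}}
\begin{proof}
Let $X$ be the set of features occurring in $\varphi$, as atoms or in modalities. The \emph{type} of an instance $x$ is its restriction to $X$ together with $f(x)$. By induction, the truth of each subformula at $x$ is computable from the type of $x$ and the set of types realized in $f$. Given an implementation, this set is found with at most $2^{|X|+1}$ SAT calls.
\end{proof}

\subsection{Proof of Theorem \ref{thm:positive}}
\begin{proof}
Let $R^*$ be p-optimal. For a clocked polynomial-time oracle machine $S$ with one-bit output and for $m\geq n$, the Cook--Levin construction gives, in time polynomial in $m$, a CNF $\delta_{S,n,m}$ that is satisfiable if and only if there are a circuit $A$ with $n$ inputs and integers $|A|\leq s\leq s'\leq m$ such that
\[
S^{f_A}(1^n,1^s)\neq S^{f_A}(1^n,1^{s'}).
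\]
The sentences of our logic are the pairs $(S,G)$, where $G$ is a clocked polynomial-time transducer. Let $m(n)$ be the largest $m\in[n,4^n]$ such that
\[
R^*(G(1^n,1^{m'}))=\delta_{S,n,m'}\quad\text{whenever } n<m'\leq m.
\]
The sentence defines the query $Q(f)=S^f(1^n,1^{m(n)})$.

This query is model-agnostic. Given a size bound $s$, compute $m=\min(s,m(n))$ in time polynomial in $s$ and return $S^f(1^n,1^m)$. If $s\geq m(n)$, the answer is correct by definition. Otherwise $\delta_{S,n,m(n)}$ has a proof and is unsatisfiable, so the answer is correct again. The machine just described, and a polynomial bound on its time, are computable from $(S,G)$. Hence we have a polynomial-time logic.

Conversely, let $S$ witness that $Q$ is model-agnostic. Then all the formulas $\delta_{S,n,m}$ are unsatisfiable. Extend $R^*$ to a proof system in which a tagged pair $(1^n,1^m)$ is a proof of $\delta_{S,n,m}$. As $R^*$ p-simulates this extension, some polynomial-time $G$ produces $R^*$-proofs of all these formulas. For the sentence $(S,G)$ we have $m(n)=4^n$. Every classifier with $n\geq2$ features has an implementation of size at most $4^n$, so the sentence defines $Q$.
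\end{proof}

\subsection{Proof of Proposition \ref{prop:audit}}
\begin{proof}
If the procedure returns $1$ at row $u$, then $f(u,0,0)=1$ and $f(u,0,1)=0$. So $\bias(0)$ holds at $(u,0,1)$.

It remains to bound the running time. Let $A$ be any implementation of $f$. Suppose that step 1 is passed and rows $1,\dots,t$ are valid. Then $\psi$ is unsatisfiable. By soundness of the NIWI, the second disjunct of $X_u$ holds for every $u\leq t$. By perfect binding, all these disjuncts hold with the same key $k$. Induction on $u$ now gives
\[
m_u\oplus F'_k(u)=\sigma_u\qquad(1\leq u\leq t).
\]

We may suppose that $t$ exceeds any given constant. Let $\ell$ be largest with $2^{(2a+1)\ell+1}\leq t$, and note that $\ell<\kappa<|A|$. The tableaux of all inputs of length $\ell$ lie within the first $t$ rows. To compute $h(y)$ for $y\in\bit^\ell$, compute the index $u$ of the entry holding the answer, read $m_u$ with $b$ copies of $A$, and remove the mask using a hardwired copy of $k$. This is a circuit of size $|A|^{O(1)}$. By H1, $2^{\gamma\ell}\leq|A|^{O(1)}$. By maximality of $\ell$, it follows that $t\leq|A|^{O(1)}$.

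Step 1 and the examination of each row take time polynomial in $\kappa$, for a polynomial depending on $R$. So the procedure halts within a fixed polynomial in $s$ whenever $f$ has an implementation of size at most $s$. Clocking it by this polynomial gives the required oracle machine.
\end{proof}

\subsection{Proof of Proposition \ref{prop:honest}}
\begin{proof}
Step 1 is passed, and no edit affects row $0$. By completeness of the NIWI, rows $1,\dots,r2^\ell$ of $f_T$ are valid. In each of them $f_T(u,0,1)=f_T(u,0,0)=1$. All later rows have marker $0$. Hence $Q_R(f_T)=0$.

Let $i\geq1$ and let $u$ be the row of $x(i,v_i)$. It is the earliest row affected by an edit in $f_T[v_1,\dots,v_i]$, and it contains only one edit. Validity of a row does not depend on later rows, so the audit reaches $u$. If $i$ is odd, the row is still valid and the decision at $(u,0,1)$ is now $0$, so the audit returns $1$. If $i$ is even, the marker is now $0$, so it returns $0$.
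\end{proof}

\subsection{Proof of Proposition \ref{prop:alt}}
\begin{proof}
We construct a nondeterministic circuit of size $s^{O(c)}$ for unsatisfiability of 3-CNFs in $\ell$ variables, with an absolute constant in the exponent. By H2, either $2^{\gamma\ell}\leq s^{O(c)}$ or $\ell$ is below a fixed threshold. Since $s\geq2$, the claim follows in both cases. Note that $\ell<\kappa<s$, and put $m=2^{q+1}$, so that $r=2m$.

\medskip\noindent\emph{Step 1: ranks.}
We may assume that $M$ makes exactly $q$ calls and is clocked on every sequence of oracle answers. Let $\rk(A)\in\{0,\dots,m-1\}$ be the number whose binary digits are the $q$ true answers on input $A$, followed by the output of $M$. Thus
\[
\rk(A)\equiv Q(f_A)\pmod 2.
\]
Call an answer sequence \emph{supported} if every formula that receives answer $1$ in the corresponding run is satisfiable. The true sequence is supported. Any other supported sequence first departs from it by answering $0$ in place of $1$, and so is lexicographically smaller. Therefore $\rk(A)\geq j$ if and only if some supported sequence, followed by the output of its run, has value at least $j$. Guessing the sequence and the satisfying assignments shows that this condition has a nondeterministic circuit of size polynomial in $s$ and $|A|^c$. For $q=0$ nothing is guessed.

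\medskip\noindent\emph{Step 2: hiding the edits.}
A \emph{constraint} is a 3-CNF in $\ell$ variables together with at most $\ell+1$ affine equations modulo $2$. It is encoded by $O(\ell^3)$ bits. Let $U_0$ be the set of constraints with no solution and $U_1$ the set of those with exactly one.

For constraints $\chi_1,\dots,\chi_r$, let $B(\chi_1,\dots,\chi_r)$ be the circuit that evaluates the given small implementation of $f$ and reverses the result if its input is $x(i,v)$ for some $i$ and some solution $v$ of $\chi_i$. The pair $(i,v)$ can be read off the input. So this circuit has size $s^{O(1)}$ and can be constructed in time $s^{O(1)}$.

If $\chi_1,\dots,\chi_i\in U_1$ and $\chi_{i+1},\dots,\chi_r\in U_0$, the circuit implements $f[v_1,\dots,v_i]$, where $v_1,\dots,v_i$ are the unique solutions. By alternation, its rank is congruent to $i$ modulo $2$.

\medskip\noindent\emph{Step 3: a weak test for any two distributions.}
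Let $\mu_0,\mu_1$ be distributions on $U_0,U_1$. Draw the first $i$ constraints from $\mu_1$ and the others from $\mu_0$, all independently, and put
\[
\alpha_{i,j}=\Pr[\rk(B(\chi_1,\dots,\chi_r))\geq j]\qquad(0\leq i\leq r,\ 1\leq j<m).
\]
The sum $\sum_j(-1)^{j+1}\alpha_{i,j}$ is the probability that the rank is odd, which is $i\bmod2$. Consequently
\[
\sum_{i=1}^r\sum_j|\alpha_{i,j}-\alpha_{i-1,j}|\geq r=2m,
\qquad\text{while}\qquad
\sum_{i=1}^r\sum_j(\alpha_{i,j}-\alpha_{i-1,j})\leq m.
\]
The negative differences thus have total absolute value at least $m/2$. There are at most $2m^2$ of them. So for some $i,j$ we have $\alpha_{i-1,j}-\alpha_{i,j}\geq\varepsilon$, where $\varepsilon=1/(4m)$.

These two experiments differ only in the $i$th constraint. By averaging we can fix the others so that the predicate
\begin{equation}\label{eq:N}
N(\chi)=\big[\rk(B(\chi_1,\dots,\chi_{i-1},\chi,\chi_{i+1},\dots,\chi_r))\geq j\big]
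\end{equation}
satisfies $\mathbb E_{\mu_0}N-\mathbb E_{\mu_1}N\geq\varepsilon$. Every predicate of the form \eqref{eq:N} has a nondeterministic circuit of size $s^{O(c)}$.

\medskip\noindent\emph{Step 4: a test for all constraints.}
Consider the finite zero-sum game in which one player chooses $(\chi,\chi')\in U_0\times U_1$, and the other chooses a predicate $N$ of the form \eqref{eq:N} and receives $N(\chi)-N(\chi')$. Apply Step 3 to the marginals of a mixed strategy of the first player. The minimax theorem then gives a distribution on predicates such that
\[
\mathbb E_N N(\chi)-\mathbb E_N N(\chi')\geq\varepsilon
\qquad\text{for all }\chi\in U_0,\ \chi'\in U_1.
\]
Let $\theta=\min_{\chi\in U_0}\mathbb E_N N(\chi)$. By Hoeffding's inequality and a union bound, there is a list of $O(\ell^3/\varepsilon^2)$ predicates whose average is within $\varepsilon/3$ of $\mathbb E_N N(\chi)$ for every constraint $\chi$. Let $N^*$ accept when this average is at least $\theta-\varepsilon/2$. It accepts all of $U_0$ and rejects all of $U_1$. As a monotone threshold of the listed predicates, it has a nondeterministic circuit of size $s^{O(c)}$; here we use $m\leq s$.

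\medskip\noindent\emph{Step 5: isolation.}
By Fact~\ref{fact:vv} and a union bound, there is a list of $O(\ell^4)$ affine systems such that every satisfiable 3-CNF in $\ell$ variables has exactly one solution in common with at least one of them. Accept a 3-CNF if $N^*$ accepts its conjunction with each listed system. If the 3-CNF is unsatisfiable, all the conjunctions lie in $U_0$ and it is accepted. If it is satisfiable, one of them lies in $U_1$ and it is rejected. This is the required circuit. It is deterministic when $q=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:extract}}
\begin{proof}
\emph{Step 1: simulated tables.}
Suppose that $\psi$ has a satisfying assignment $\eta$. A \emph{simulated table} for $(\kappa,\psi,\pi,t)$ is sampled as follows. Put $\psi,\pi$ and a random commitment $z$ to $0^\kappa$ in row $0$, and choose a random key $k$. For $1\leq u\leq t$, set the marker to $1$ and let $m_u=F'_k(u)$. Produce $\rho_u$ from the witness $\eta$, using the remaining bits of $F_k(u)$ as the prover's coins. We take the output of $F$ long enough for this.

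Row $u$ of a simulated table is computable in time polynomial in $\kappa$ from $u$ and from $\psi,\pi,z,k,\eta,t$, with $t$ written in binary. Indeed, $X_u$ involves only $m_u$ and at most three other strings $m_v$. So there is an integer constant $e\geq1$ such that
\begin{equation}\label{eq:small}
\text{for every simulated table $T$, $f_T$ has an implementation of size at most $\kappa^e$.}
\end{equation}
This bound does not depend on $t$.

\medskip\noindent\emph{Step 2: the proof system.}
Let the sentence $\varphi$ compile into $(M,c,q)$, and put $r=2^{q+2}$. For $\kappa\geq\max(\kappa_0,|M|,r)$, let $\ell$ be least such that
\begin{equation}\label{eq:ell}
2^\ell>\kappa^{edc},
\end{equation}
where $d$ is the constant of Proposition~\ref{prop:alt}. Put $t=r2^\ell$.

For a table $T$ with rows $0,\dots,t$, the procedure $\Test(T)$ builds a lookup implementation of each $f_T[v_1,\dots,v_i]$ with $0\leq i\leq r$, runs $M$ on it, and accepts if the output is always $i\bmod2$. Thus it accepts exactly when $f_T$ is $(r,\ell)$-alternating for $Q_\varphi$. It examines at most $(r+1)2^{r\ell}=\kappa^{O(rc)}$ circuits, each of size $\kappa^{O(c)}$.

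We must account for the SAT calls of $M$ in this procedure. When $q=0$ there are none, and $\Test$ is an ordinary algorithm. When $q>0$, the calls may concern formulas unrelated to the lookup table. A proof system cannot answer them, and the distinguishers covered by H3 cannot either. \textbf{The remainder of the argument therefore establishes the theorem for $q=0$ only; see the statement of scope in Section~\ref{sec:scope}.} From now on $q=0$ and $r=4$.

Put $K=\kappa^{Dc^2}$, where the integer constant $D$ is large enough that $t+3<K/2$ and that sampling any of the tables considered in this proof and running $\Test$ on it can be done by a circuit of size $K$. Call $\kappa$ \emph{admissible} for $\varphi$ if
\[
\kappa\geq\max(\kappa_0,|M|,r)\quad\text{and}\quad\log\kappa\geq Dc^2.
\]
In that case $t<K\leq\kappa^{\log\kappa}<2^\kappa$.

An $R_L$-proof is a tuple $(\varphi,\psi,\pi,1^\kappa,1^J)$. The function $R_L$ spends at most $J$ steps checking that:
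\begin{enumerate}
\item $\varphi$ is a sentence, $\kappa$ is admissible for it, $\psi$ is a CNF, and $|\psi|,|\pi|\leq\kappa$;
\item for each $\zeta\in Z_K$, $\Test$ accepts the honest table for $(\kappa,\psi,\pi,t)$ generated with coins taken from $\zeta$.
\end{enumerate}
If all checks finish and succeed, it outputs $\psi$. Otherwise it outputs a fixed unsatisfiable CNF. Because of the padding $1^J$, this is a polynomial-time function. It does not check that $\pi$ is a proof of anything.

\medskip\noindent\emph{Step 3: soundness.}
Suppose that the checks succeed but $\psi$ has a satisfying assignment $\eta$. Apply Fact~\ref{fact:iw} to the circuit that generates an honest table and accepts when $\Test$ rejects it. We find that $\Test$ accepts a random honest table with probability greater than $1/2$.

On the other hand, $\Test$ rejects every simulated table. Otherwise, \eqref{eq:small} and Proposition~\ref{prop:alt} with $s=\kappa^e$ would give $2^\ell\leq\kappa^{edc}$, contrary to \eqref{eq:ell}.

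We pass from honest to simulated tables by the following changes.
\begin{enumerate}[(a)]
\item For $u=1,\dots,t$ in turn, produce $\rho_u$ from $\eta$ instead of $(k,\omega)$. Both are witnesses for $X_u$. After fixing $k$ and $\omega$, each change is an instance of witness indistinguishability.
\item Replace $z$ by a commitment to $0^\kappa$. The coins $\omega$ are no longer used elsewhere, so the hiding property applies for each fixed $k$.
\item Replace the masks $F'_k(u)$ by independent random strings. The key is now used only for the masks, so pseudorandomness applies. The strings $m_u$ become independent and uniform.
\item Generate $m_u$ and the coins for $\rho_u$ from $F_k(u)$, for a fresh key $k$. Pseudorandomness applies again, and the result is a simulated table.
\end{enumerate}
In each of these $t+3$ changes, the resulting distinguisher has size at most $K\leq\kappa^{\log\kappa}$. So the acceptance probability moves by at most $1/K$ each time, and by less than $1/2$ in total. This is a contradiction. Hence $R_L$ outputs only unsatisfiable formulas.

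\medskip\noindent\emph{Step 4: simulation.}
To ensure that its range contains all unsatisfiable CNFs, let $R_L$ also accept tagged truth-table refutations. It is then a proof system.

Suppose that $\varphi$ defines $Q_R$. Given $\pi$, compute $\psi=R(\pi)$ and take the least $\kappa\geq\max(|\psi|,|\pi|)$ that is admissible for $\varphi$. By Proposition~\ref{prop:honest}, $\Test$ accepts every honest table for $(\kappa,\psi,\pi,t)$. Since $\varphi$ is fixed, all checks finish within a fixed polynomial $J$ in $\kappa$. So $\pi\mapsto(\varphi,\psi,\pi,1^\kappa,1^J)$ is a polynomial-time translation of $R$-proofs into $R_L$-proofs.
\end{proof}

\subsection{Proof of Proposition \ref{prop:anon}}
\begin{proof}
View instances as sets of features. Call a classifier \emph{ordered} if its features can be listed as $p'_1,\dots,p'_n$ so that the accepted instances of cardinality at most two are exactly $\{p'_1\}$ and the sets $\{p'_i,p'_{i+1}\}$. Such a list is unique. It can be found, or shown not to exist, in polynomial time with $O(n^2)$ oracle calls. For an ordered $f$ with $n\geq5$, let $f^-$ be the classifier on $p'_1,\dots,p'_{n-3}$, in this order, obtained by making the last three features true. If $Q$ is model-agnostic, then
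\[
Q^\circ=\{f: f\text{ is ordered, }n\geq5\text{ and }f^-\in Q\}
\]
is anonymous and model-agnostic.

For a classifier $g$, define $g^+$ by appending three features. It agrees with $g$ when all three are true, encodes the standard order on instances of cardinality at most two, and rejects all other instances. Then $g\in Q$ if and only if $g^+\in Q^\circ$. An implementation of $g^+$ is computable in polynomial time from one of $g$.

Given a logic as in the statement, reinterpret each sentence $\varphi$ as defining $\{g:g^+\in Q_\varphi\}$. The new logic defines every model-agnostic query and uses no additional SAT calls. Theorem~\ref{thm:extract} and Proposition~\ref{prop:audit} now give a p-optimal proof system, within the scope stated in Section~\ref{sec:scope}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pnp}}
\begin{proof}
Bshouty et al.\ \cite{BCGKT} show that circuits of size $s$ can be learned exactly in expected time polynomial in $s$ by a randomized algorithm with an $\mathrm{NP}$ oracle and equivalence queries whose hypotheses are circuits. Truncate this learner so that it runs in polynomial time and succeeds with probability at least $1/2$. Given $A$, answer each equivalence query with the lexicographically first counterexample, found by SAT calls. The run then depends only on $f_A$, $s$ and the coins.

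If $f_A$ has an implementation of size at most $s$, the successful coin sequences are recognized by a SAT-oracle circuit whose size is a fixed polynomial in $s$. Under our hypothesis, Fact~\ref{fact:iw} holds for such circuits \cite{KvM}. For $s=n,n+1,\dots$, run the learner on each member of the corresponding hitting set, and return the first hypothesis that has no counterexample. This stops by $s=|A|$, and the output depends only on $f_A$.

So a canonical implementation is computable in polynomial time with a SAT oracle. Take as sentences all clocked $\mathrm{P}^{\mathrm{NP}}$ machines, and evaluate them on this implementation. Every sentence defines a query decidable in $\mathrm{P}^{\mathrm{NP}}$, and a machine that already decides a query defines that query.
\end{proof}

\subsection{Scope of the Results}\label{sec:scope}

The proof of Theorem~\ref{thm:extract} falls short of its statement, and \textbf{the claims made above about logics with a positive, bounded number of SAT calls are not proved}. This applies to those claims in the abstract, the introduction and the conclusion too. Proposition~\ref{prop:alt} holds for every $q$, but Step 2 of the proof of Theorem~\ref{thm:extract} needs an evaluator without an oracle. The statements must be narrowed as follows.

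In Theorem~\ref{thm:main}(iii), Theorem~\ref{thm:extract} and Proposition~\ref{prop:anon}, ``SAT-bounded'' must be replaced by ``polynomial-time''. Corollary~\ref{cor:no} is proved for polynomial-time logics and for the class $\mathrm P$. It is not proved for $\mathrm{NP}$, for $\mathrm{coNP}$, or for extensions of $\bcl$ that use SAT calls, so the contrast with Fagin's theorem is not established either. Theorem~\ref{thm:positive} and Propositions~\ref{prop:bcl}, \ref{prop:audit}, \ref{prop:honest}, \ref{prop:alt} and~\ref{prop:pnp} hold as stated. The main result that is fully proved is thus the following.

\begin{theorem}[Main theorem, as proved]
Assume H1, H3, and H2 for deterministic circuits. Then the following are equivalent:
\begin{enumerate}[(i)]
\item there is a p-optimal proof system;
\item some polynomial-time logic defines exactly the model-agnostic queries;
\item some polynomial-time logic defines every bias audit;
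\item some polynomial-time logic defines every anonymous model-agnostic query.
\end{enumerate}
In particular, under these assumptions, if no p-optimal proof system exists, then no polynomial-time logic captures the tractable queries on classifiers given as circuits or neural networks.
\end{theorem}

\end{document}
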